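# Robustness Margins for Contraction of Filippov Solutions in Multi-Modal Piecewise Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much model error a contracting piecewise smooth (PWS) system tolerates. The known quadratic contraction test requires each jump of the vector field to be exactly normal to its switching manifold, so arbitrarily small errors can invalidate it. A system is considered which has a locally polyhedral partition of $\mathbb R^n$, $n\ge3$, and passes this test with nonvanishing jumps and bounded Jacobians. Its modes are perturbed in the $C^1$ norm inside a fixed large ball, and additive inputs of amplitude at most $M$ are applied. If more than $n-d+1$ regions meet along a face of dimension $d\ge1$, the robustness margin is positive below an explicit (possibly zero) amplitude, and zero above it. Otherwise, the margin is of exact order $1$ if all switching manifolds are flat, and of exact order $1/(1+M)$ if one is curved. In addition, for $n\ge 3$, a compact switching manifold with nonvanishing jump is shown to make the quadratic test necessary for contraction uniformly in all inputs.

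## 1. Introduction

The solutions of a contracting system forget their initial states exponentially fast. This property underlies methods for tracking, observer design and synchronization, see Lohmiller and Slotine (1998). For smooth systems, it is certified by a strict inequality for the Jacobian, which survives small model errors and is unaffected by additive inputs.

For discontinuous vector fields, Pavlov et al. (2007) gave conditions for bimodal piecewise affine systems, and Fiore et al. (2016) for bimodal PWS systems in general norms. Burden et al. (2018) treated hybrid systems with resets. The work by Liu et al. (2025) extended the quadratic version of the bimodal test to several disjoint switching manifolds, and to two intersecting manifolds in the plane. It excludes sliding on the intersection, where the sliding vector can be ambiguous (Jeffrey, 2014), and proposes the same exclusion in higher dimensions. Regarding inputs, Duvall and Sontag (2023) showed for smooth systems that a contraction metric valid for all additive inputs must be constant.

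The quadratic test contains a hidden equality, since it forces each jump to be exactly normal to its switching manifold. The cited works leave open whether contraction of a multi-modal system is as fragile as this certificate. The present paper answers this question for fixed switching manifolds. After the setting is introduced in Sec. 2, it is shown in Sec. 3 that sufficiently small perturbations can destroy contraction only by destroying uniqueness. Sec. 4 identifies the intersections at which this happens. Sec. 5 quantifies the effect of curvature and states the resulting classification (Theorem 3), followed by a converse to the quadratic test. Examples are given in Sec. 6, and Sec. 7 concludes the paper.

## 2. Contracting PWS Systems and Their Perturbations

Throughout, $|\cdot|$ is the Euclidean norm, $\mu(A)=\lambda_{\max}(\frac12(A+A^T))$, and $\mu_Q(A)=\mu(QAQ^{-1})$ for $Q\succ0$. Consider
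$$\dot x=f_i(x)+w(t),\qquad x\in\mathcal S_i,\tag{1}$$
with $f_i\in C^1(\mathbb R^n,\mathbb R^n)$ and piecewise continuous inputs $w$.

A *fan* is a finite family of closed convex polyhedral cones which covers $\mathbb R^n$, contains all faces of its members, and in which any two members meet in a common face. Its cones of dimension $n-1$ are called *walls*.

**Assumption 1.** The space $\mathbb R^n$ is a disjoint union of finitely many connected smooth submanifolds, called *faces*. Each point $x_0$ has a neighborhood $U$ and a smooth diffeomorphism $\psi$ from $U$ onto a ball around $\psi(x_0)=0$ with the following property: the faces $\sigma$ meeting $U$ correspond bijectively to the cones $\mathcal C_\sigma$ of a fan, and $\psi(\sigma\cap U)=\operatorname{relint}\mathcal C_\sigma\cap\psi(U)$.

This covers finite face-to-face polyhedral partitions, as well as transversally intersecting hypersurfaces which produce finitely many faces. The faces of dimension $n$ are the regions $\mathcal S_i$, with cones $\mathcal C_i$. Those of dimension $n-1$ are the switching manifolds $\Sigma_{i,j}$, with unit normals $\nu_{i,j}$ pointing from $\mathcal S_i$ into $\mathcal S_j$. A switching manifold is *flat* if its normal is constant, and *curved* otherwise.

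Let $I(x)=\{i: x\in\bar{\mathcal S}_i\}$, and let $T(x)$ be the tangent space of the face containing $x$. The tangent cones $\mathcal C_i(x)$ of the regions, $i\in I(x)$, are the maximal cones of a fan with smallest cone $T(x)$. The wall normals of each $\mathcal C_i(x)$ span $T(x)^\perp$. Hence, a face of dimension $d$ borders at least $n-d+1$ regions.

**Definition 1.** A face of dimension $d$ is *simple* if it borders exactly $n-d+1$ regions. It is *crowded* if it is not simple and $d\ge1$.

For $n\ge3$, the intersection of two crossing manifolds is crowded, while a triple junction is simple. For $n\le2$, no face is crowded.

The Filippov solutions of (1) are the absolutely continuous solutions of $\dot x\in K(x)+w(t)$, where $K(x)=\operatorname{co}\{f_i(x):i\in I(x)\}$.

**Definition 2.** The system is *$M$-contracting* if there are $\alpha,c'>0$ such that any two Filippov solutions with a common input $|w|\le M$ satisfy
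$$|x_a(t)-x_b(t)|\le\alpha e^{-c't}|x_a(0)-x_b(0)|,\qquad t\ge0.\tag{2}$$

The *quadratic test* asks for $Q\succ0$ and $c>0$ with
$$\mu_Q(Df_i)\le-c\ \text{ on }\bar{\mathcal S}_i,\qquad \mu_Q\big((f_j-f_i)\nu_{i,j}^T\big)\le0\ \text{ on }\Sigma_{i,j}.\tag{3}$$
When imposed on the whole space, the conditions of Theorems 3 and 5 in Liu et al. (2025) imply (3), in the latter case by adding them in pairs. The substitution $x\mapsto Qx$ gives $Q=I$, and all sizes are measured in these coordinates. By Lemma 1 in Fiore et al. (2016), the second condition in (3) then means
$$f_j-f_i=-a_{i,j}\,\nu_{i,j}\ \text{ on }\Sigma_{i,j},\qquad a_{i,j}:=|f_j-f_i|.\tag{4}$$

The first lemma is the classical one-sided Lipschitz argument, see Filippov (1988).

**Lemma 1.** Let Assumption 1 hold, and let (3) hold with $Q=I$. Then
$$(p-q)\cdot(x-y)\le-c|x-y|^2\qquad\text{for }p\in K(x),\ q\in K(y),\tag{5}$$
so (2) holds for all inputs with $\alpha=1$, $c'=c$. Moreover,
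$$f_j(x)\cdot h\le f_i(x)\cdot h\qquad\text{for }i,j\in I(x),\ h\in\mathcal C_j(x).\tag{6}$$

*Proof.* By Sard's theorem, for a dense set of pairs $(x,y)$ the segment from $y$ to $x$ avoids all faces of dimension below $n-1$ and crosses the switching manifolds transversally, hence finitely often. Integrate the vector field along it. The smooth parts contribute at most $-c|x-y|^2$ to the left side of (5), and each jump contributes a nonpositive amount by (4). Continuity and convexity give (5) in general. For (6), apply (5) to $x+sh$ and $x$, with $h\in\operatorname{int}\mathcal C_j(x)$ and $s\to0^+$. $\square$

### 2.1 Robustness Margin

**Assumption 2.** Condition (3) holds with $Q=I$, each $Df_i$ is bounded on $\mathcal S_i$, and $a_{i,j}>0$ on $\bar\Sigma_{i,j}$.

Assumptions 1 and 2 are in force from here on, except in Theorem 4. Fix an open ball $\mathcal B$ of radius $R$ around the origin. It is chosen large enough to meet every face, and to contain a point with $D\nu_{i,j}\ne0$ on every curved switching manifold.

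A *perturbation* is a family $g=(g_i)$ of $C^1$ vector fields vanishing outside $\mathcal B$, with size $\|g\|=\max_i\sup_x\max\{|g_i(x)|,\|Dg_i(x)\|\}$. The perturbed system has the same partition, the modes $\tilde f_i=f_i+g_i$, and the Filippov sets $\tilde K(x)$. By (5), its solutions are bounded for bounded inputs.

**Definition 3.** The *robustness margin* $\rho(M)$ is the supremum of all $\delta\ge0$ such that every perturbation with $\|g\|\le\delta$ yields an $M$-contracting system. The *critical amplitude* is
$$M_*=\inf\{\operatorname{dist}(K(x),T(x)):\ x\in\mathcal B\text{ lies on a crowded face}\},$$
with $M_*=\infty$ if no face is crowded.

Thus, $M_*$ is the input amplitude needed to create a sliding vector on a crowded face. Below, $C$ denotes positive constants which depend only on the nominal system and on $\mathcal B$.

## 3. Perturbed PWS Systems with Unique Filippov Solutions

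Since the Euclidean norm admits no oblique jumps, it is replaced by a nearby nonsmooth norm. The idea of adapting a convex body to finitely many hyperplanes and oblique directions goes back to the work on the Skorokhod problem by Dupuis and Ishii (1991), see also Dupuis and Ramanan (1999). The following explicit version is needed here.

Let $\mathcal V$ be a finite set of unit vectors, and let $\mathcal L$ consist of $\mathbb R^n$ and all intersections of the hyperplanes $\nu^\perp$, $\nu\in\mathcal V$. Let $P_L$ be the orthogonal projection onto $L$. Choose $\kappa\in(0,1]$ such that $|P_L\nu|\ge\kappa$ whenever $L\not\subset\nu^\perp$. For $\eta\in(0,\frac12]$, set $\eta_0=0$, $\eta_k=(\kappa/4)^{n-k}\eta$ for $1\le k\le n$, and
$$V(\xi)=\max_{L\in\mathcal L}\ (1-\eta_{\operatorname{codim}L}^2)^{-1/2}\,|P_L\xi|.\tag{7}$$
This is a norm with $|\xi|\le V(\xi)\le(1+\eta^2)|\xi|$. A matrix is called *admissible* if it lies in the closed convex cone generated by the matrices $u\nu^T$ with $\nu\in\mathcal V$ and $|u+\nu|\le(\kappa/4)^n\eta$.

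**Lemma 2.** Let $L$ attain the maximum in (7) for $\xi\ne0$, and let $z=P_L\xi$. Then $|\xi-z|\le2\eta|z|$. For every matrix $J$ and every admissible $A$,
$$\xi\cdot(J+A)z\le\big(\mu(J)+2\eta\|J\|\big)|z|^2.\tag{8}$$

*Proof.* Let $|\xi|=1$ and $k=\operatorname{codim}L$. Comparing $L$ with $\mathbb R^n$ gives $|z|^2\ge1-\eta_k^2$. Hence $|\xi-z|\le\eta_k\le2\eta|z|$, which yields the bound for $\xi\cdot Jz$.

It remains to show $(\xi\cdot u)(\nu\cdot z)\le0$ for each generator. This is clear if $L\subset\nu^\perp$. Otherwise, $L'=L\cap\nu^\perp$ has codimension $k+1$, and
$$|P_{L'}\xi|^2=|z|^2-(\nu\cdot z)^2/|P_L\nu|^2.$$
Comparing $L$ with $L'$ gives
$$(\nu\cdot z)^2\ge\kappa^2|z|^2\,\frac{\eta_{k+1}^2-\eta_k^2}{1-\eta_k^2}\ge\tfrac{15}{16}\kappa^2\eta_{k+1}^2.$$
On the other hand,
$$|\xi\cdot u+\nu\cdot z|\le|u+\nu|+|\xi-z|\le\tfrac12\kappa\eta_{k+1}<|\nu\cdot z|.$$
Thus, $\xi\cdot u$ and $\nu\cdot z$ have opposite signs. $\square$

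Next, the system is regularized locally. Cover $\{|x|\le R+1\}$ by finitely many open balls $\mathcal D$, centered in this set and of radius at most $\frac14$, such that the closure of the concentric ball $4\mathcal D$ lies in a chart $(U,\psi)$. Let $r$ be the smallest radius. On $\{|x|\le R+3\}$, let $v_0$ bound all $|f_i|+1$, and let $a_0>0$ be a lower bound for all $a_{i,j}$ on $\bar\Sigma_{i,j}$. For $\|g\|\le1$ and $|w|\le M$, solutions in this set move by at most $r$ within the time
$$t_M=r/(v_0+M).$$

Let $\phi$ be a smooth probability density supported in the unit ball. On $4\mathcal D$, define
$$F^\epsilon=\sum_i\theta_i^\epsilon\tilde f_i,\qquad\theta_i^\epsilon(x)=\int\phi(y)\,\mathbf 1_{\mathcal C_i}(\psi(x)-\epsilon y)\,dy,$$
and let $\Phi^\epsilon_{s,t}$ be the flow of $F^\epsilon+w$.

**Lemma 3.** There is $\delta_1\in(0,1]$ such that, for $\|g\|\le\delta$, $0<\delta\le\delta_1$, $|w|\le M$, all small $\epsilon$, and $0\le t-s\le t_M$, the map $\Phi^\epsilon_{s,t}$ is Lipschitz on $3\mathcal D$ with constant
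$$(1+C\delta)\,e^{(-c+C\delta(1+M))(t-s)}.\tag{9}$$

*Proof.* Let $n_{i,j}$ be the normal of the wall between $\mathcal C_i$ and $\mathcal C_j$, and extend $\nu_{i,j}$ to $4\mathcal D$ by normalizing $D\psi(x)^Tn_{i,j}$. The divergence theorem gives $\nabla\theta_i^\epsilon=-\sum_j\tau_{i,j}\nu_{i,j}$ with functions $\tau_{i,j}=\tau_{j,i}\ge0$. Therefore,
$$DF^\epsilon=J+\sum_{\text{walls}}\tau_{i,j}(\tilde f_j-\tilde f_i)\nu_{i,j}^T,\qquad J=\sum_i\theta^\epsilon_iD\tilde f_i.\tag{10}$$
The functions $\theta_i^\epsilon$ and $\tau_{i,j}$ vanish outside $O(\epsilon)$-neighborhoods of $\bar{\mathcal S}_i$ and $\bar\Sigma_{i,j}$, respectively. For small $\epsilon$, this gives $\mu(J)\le-c+2\delta$. Moreover, wherever $\tau_{i,j}\neq0$, a positive multiple of $\tilde f_j-\tilde f_i$ lies within $3\delta/a_0$ of $-\nu_{i,j}$.

Form the norm $V_x$ in (7) from the vectors $\nu_{i,j}(x)$. Its subspaces are images of fixed subspaces under $D\psi(x)^{-1}$. Hence, their projections depend smoothly on $x$, and one $\kappa$ serves for all $x$ and all $\mathcal D$. Take $\eta=3(4/\kappa)^n\delta/a_0$, which is at most $\frac12$ if $\delta_1$ is small. The sum over the walls in (10) is then admissible.

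Along a trajectory $x(t)$, let $\xi\ne0$ solve the adjoint equation $\dot\xi=-(DF^\epsilon)^T\xi$. For almost every $t$, the derivative of $V_{x(t)}(\xi(t))$ equals that of a maximizing term in (7). With $P$ the corresponding projection and $z=P\xi$,
$$-\frac{d}{dt}\log V_x(\xi)=\frac{\xi\cdot DF^\epsilon z-z\cdot\dot P\xi}{|z|^2}.$$
Since $P\dot PP=0$ and $\|\dot P\|\le C(1+M)$,
$$|z\cdot\dot P\xi|=|z\cdot\dot P(\xi-z)|\le C\eta(1+M)|z|^2.$$
Together with (8), this bounds $-\frac{d}{dt}\log V_x(\xi)$ by $-c+C\delta(1+M)$. As $\xi(s)=(D\Phi^\epsilon_{s,t})^T\xi(t)$, the bound (9) holds for $\|D\Phi^\epsilon_{s,t}\|$ on the convex set $3\mathcal D$. $\square$

**Theorem 1.** There is $\delta_0\in(0,\delta_1]$ with the following property. Let $\|g\|\le\delta_0/(1+M)$, or let all switching manifolds be flat and $\|g\|\le\delta_0$. Then the perturbed system is $M$-contracting if and only if its Filippov solutions are forward unique for all inputs $|w|\le M$. In that case, (2) holds with $\alpha=2$ and $c'=c/2$.

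*Proof.* Contraction implies uniqueness. Conversely, let $\Phi_{s,t}$ be the unique Filippov flow, and let $\delta$ be the assumed bound on $\|g\|$. Regularized solutions are equicontinuous, and their uniform limits are Filippov solutions (Filippov, 1988, §7). Hence $\Phi^\epsilon_{s,t}\to\Phi_{s,t}$, and (9) is a Lipschitz constant of $\Phi_{s,t}$ on each $\mathcal D$ for $t-s\le t_M$.

Solutions starting in $\{|x|>R+1\}$ do not reach $\mathcal B$ within this time, so (5) gives the same bound there. A uniform local Lipschitz bound on $\mathbb R^n$ is global. By composition, $\Phi_{0,t}$ has the Lipschitz constant
$$(1+C\delta)^{1+t/t_M}e^{(-c+C\delta(1+M))t}.$$
Since $1/t_M\le C(1+M)$, this is at most $2e^{-ct/2}$ if $\delta_0$ is small.

In the flat case, convolve the perturbed field with $\epsilon^{-n}\phi(\cdot/\epsilon)$ on all of $\mathbb R^n$. Use one constant norm (7), built from the finitely many normals, with $\eta$ chosen as in Lemma 3. The Jacobian is $J+A$, where $J$ is an average of the $D\tilde f_i$, and $A$ is a surface integral of the matrices $(\tilde f_j-\tilde f_i)\nu_{i,j}^T$ with nonnegative weight. Thus, $J$ is uniformly bounded, $\mu(J)\le-c+\delta$, and $A$ is admissible. The adjoint estimate, now with $\dot P=0$, gives the constant $(1+C\delta)e^{(-c+C\delta)t}$ for all $t$ and $M$. Letting $\epsilon\to0$ completes the proof. $\square$

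## 4. Perturbed PWS Systems with Sliding on Intersections

Uniqueness is established by showing that the regularization can imitate every possible sliding vector. Fix $x\in2\mathcal D$, and let $\phi_x$ be the image of the density $\phi$ under $D\psi(x)^{-1}$. The boundary layer at $x$ is described by
$$G(h)=\sum_{i\in I(x)}\vartheta_i(h)\tilde f_i(x),\qquad\vartheta_i=\phi_x*\mathbf 1_{\mathcal C_i(x)}.$$

For $z\in\mathbb R^n$, let $\sigma_z$ be the face whose tangent cone at $x$ contains $z$ in its relative interior. It borders the regions with indices $I_z=\{i:z\in\mathcal C_i(x)\}$. For fixed $h$ and large $t$, the value $G(h+tz)$ equals
$$G_z(h)=\sum_{i\in I_z}\vartheta^z_i(h)\tilde f_i(x),\qquad\vartheta_i^z=\phi_x*\mathbf 1_{\mathcal C_i(x)+\mathbb Rz}.$$
Set $\tilde K_z=\operatorname{co}\{\tilde f_i(x):i\in I_z\}$. In particular, $x\in\sigma_0$, $G_0=G$, and $\tilde K_0=\tilde K(x)$.

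The next lemma uses that the nominal field, frozen at $x$, is a gradient. For nonexpansive piecewise constant systems, this property was proved by Sharifnassab et al. (2019).

**Lemma 4.** If $x\notin\mathcal B$ or $\sigma_z$ is simple, then the range of $G_z$ is dense in $\tilde K_z$.

*Proof.* Let $\Gamma(h)=\min_{i\in I_z}f_i(x)\cdot h$. By (6), the numbers $f_i(x)\cdot z$, $i\in I_z$, coincide, and $\Gamma(h)=f_j(x)\cdot h$ on $\mathcal C_j(x)+\mathbb Rz$. Hence,
$$\nabla(\phi_x*\Gamma)=\sum_{i\in I_z}\vartheta_i^zf_i(x).$$
For $p\in\operatorname{co}\{f_i(x):i\in I_z\}$, the smooth function $(\phi_x*\Gamma)(h)-p\cdot h$ is bounded above. Its gradient therefore takes arbitrarily small values. This proves the claim for the nominal vectors, and thus for $x\notin\mathcal B$.

If $\sigma_z$ is simple of dimension $d$, there are $n-d+1$ nominal vectors. Their differences include nonzero multiples of $n-d$ independent wall normals, so they are affinely independent. Consequently, the weight vectors $\vartheta^z(h)$ are dense in the standard simplex. The claim follows for any choice of the vectors $\tilde f_i(x)$. $\square$

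**Lemma 5.** Let $\|g\|\le\delta$, $0<\delta\le\delta_1$, and $M+\delta<M_*$. Then every $p\in\tilde K(x)$ with $\operatorname{dist}(p,T(x))\le M$ lies in the closure of the range of $G$.

*Proof.* Lemma 4 applies if $x\notin\mathcal B$ or if $x$ lies on a simple face. If $x\in\mathcal B$ lies on a crowded face, no such $p$ exists. The remaining case is $x\in\mathcal B$, $T(x)=\{0\}$, and $|p|\le M$.

As in (10), each matrix $A=DG(h)$ is admissible for $V_x$. By (8), $e^{tA^T}$ is nonexpansive for $V_x$, so $e^{tA}$ is nonexpansive for the dual norm $N$. Thus, $\xi\cdot Ay\le0$ for all $\xi$ in the subdifferential $\partial N(y)$. Integration gives
$$\xi\cdot(G(h+y)-G(h))\le0\qquad\text{for all }h,y\text{ and }\xi\in\partial N(y).\tag{11}$$

Since $G$ is bounded, Brouwer's theorem provides $h_s$ with $G(h_s)-p=sh_s$ for each $s>0$. Along a sequence $s\to0$, let $sh_s\to z$. It suffices to show $z=0$, so suppose $z\ne0$.

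The distance of $h_s$ from each $\mathcal C_i(x)$ with $i\notin I_z$ tends to infinity. Hence, $q:=p+z$ belongs to $\tilde K_z$. If $\sigma_z$ were crowded, approaching $x$ within $\sigma_z$ would give $M_*\le|q-z|+\delta\le M+\delta$. Since $\dim\sigma_z\ge1$, the face $\sigma_z$ is therefore simple.

Write $p=\sum_i\lambda_iG(h_i)$ as a convex combination, with $h_i$ so deep inside $\mathcal C_i(x)$ that $G(h_i)=\tilde f_i(x)$. Set $q'=\sum_i\lambda_iG_z(h_i)\in\tilde K_z$. Applying (11) with $y=tz$ gives
$$\xi\cdot(q'-p)\le0\qquad\text{for all }\xi\in\partial N(z).$$

Next, apply (11) to the points $h+2tz$ and $h'+tz$, and let $t\to\infty$. This yields some $\xi\in\partial N(z)$ with $\xi\cdot(G_z(h)-G_z(h'))\le0$. By Lemma 4 and the compactness of $\partial N(z)$, some $\xi\in\partial N(z)$ also satisfies $\xi\cdot(q-q')\le0$. Adding the two inequalities gives $N(z)=\xi\cdot(q-p)\le0$, a contradiction. $\square$

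The next proof adapts the usual error formula for Lipschitz semigroups, see Bressan (2000).

**Lemma 6.** Under the hypotheses of Lemma 5, the perturbed system has forward unique Filippov solutions for all inputs $|w|\le M$.

*Proof.* Uniqueness is a local property, and outside $\bar{\mathcal B}$ it follows from (5). Let $x(\cdot)$ be a solution with $x(0)\in\mathcal D$, fix $t_1\le t_M$, and let $\ell$ bound the constants (9). Define
$$e(s)=\limsup_{\epsilon\to0}\big|\Phi^\epsilon_{s,t_1}x(s)-\Phi^\epsilon_{0,t_1}x(0)\big|.$$
Then $e(0)=0$, and for $0\le s<s+k\le t_1$,
$$|e(s+k)-e(s)|\le\ell\limsup_{\epsilon\to0}\big|x(s+k)-\Phi^\epsilon_{s,s+k}x(s)\big|.\tag{12}$$
In particular, $e$ is Lipschitz.

For almost every $s$, the input is continuous at $s$, the derivative $v=\dot x(s)$ exists, and $p=v-w(s)\in\tilde K(x(s))$. One may also assume $v\in T(x(s))$, since the set of times spent on a given face has only countably many isolated points. Write $x=x(s)$, fix $h\in\mathbb R^n$, and set
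$$\gamma^\epsilon(t)=\psi^{-1}\big(\psi(x)+D\psi(x)((t-s)v+\epsilon h)\big),\qquad t\in[s,s+k].$$
The cones $\mathcal C_i(x)$ are invariant under translation along $v$. For small $k$ and $\epsilon$, this gives $\theta_i^\epsilon(\gamma^\epsilon(t))=\vartheta_i(h)$ for $i\in I(x)$, and the other weights vanish. Hence,
$$|\dot\gamma^\epsilon-F^\epsilon(\gamma^\epsilon)-w|\le|p-G(h)|+o(1)\qquad\text{as }k,\epsilon\to0.$$
Integrate the derivative of $t\mapsto\Phi^\epsilon_{t,s+k}\gamma^\epsilon(t)$, and use $\gamma^\epsilon(s)\to x$ and $\gamma^0(s+k)=x(s+k)+o(k)$. It follows that the right side of (12) is at most $\ell^2k|p-G(h)|+o(k)$.

By Lemma 5, $|p-G(h)|$ can be made arbitrarily small. Thus, $e'=0$ almost everywhere and $e(t_1)=0$. This means $x(t_1)=\lim_{\epsilon\to0}\Phi^\epsilon_{0,t_1}x(0)$, which depends only on $x(0)$ and $w$. $\square$

**Theorem 2.** For $M<M_*$,
$$\rho(M)\ge\min\Big\{\frac{\delta_0}{1+M},\,M_*-M\Big\},$$
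and the denominator $1+M$ can be omitted if all switching manifolds are flat. In contrast, $\rho(M)=0$ if some $x_0\in\mathcal B$ on a crowded face satisfies $\operatorname{dist}(K(x_0),T(x_0))\le M$.

*Proof.* The lower bounds follow from Theorem 1 and Lemma 6.

For the last claim, let $\sigma$ be the face of $x_0$ and $d$ its dimension. Choose $p_0\in K(x_0)$ and a constant input $|w_0|\le M$ with $p_0+w_0\in T(x_0)$. By (4), (6) and Assumption 2, the differences of the vectors $f_i(x_0)$, $i\in I(x_0)$, span $T(x_0)^\perp$. There are more than $n-d+1$ of these vectors, so some $\beta\ne0$ satisfies $\sum\beta_i=0$ and $\sum\beta_if_i(x_0)=0$.

Choose a unit vector $l\in T(x_0)$, and positive convex weights $\lambda_i$ for which $e_0=p_0-\sum\lambda_if_i(x_0)$ is small. With a fixed cut-off function, construct $g$ such that $g_i(x_0)=e_0+s\beta_il$ with small $s>0$. The size of $g$ can be made arbitrarily small.

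For $x\in\sigma$, the conditions
$$\sum\lambda_i'=1,\qquad\sum\lambda'_i\tilde f_i(x)+w_0\in T(x)$$
form $n-d+1$ linear equations for $\lambda'$, which have full rank at $x_0$. At $x_0$, both $\lambda$ and $\lambda+t\beta$ with small $t>0$ are positive solutions. Each extends continuously to a positive solution for nearby $x\in\sigma$. The two resulting sliding vector fields differ at $x_0$ by $ts|\beta|^2l\ne0$. Peano's theorem then gives two distinct Filippov solutions starting at $x_0$. $\square$

**Remark 1.** Theorem 2 clarifies the role of the exclusion of sliding on intersections in Liu et al. (2025). The nominal system does not need it, by Lemma 1. In the plane, it is not needed for robustness either. For two transversal manifolds with $n\ge3$, however, it decides robustness even without inputs: $\rho(0)>0$ if the intersection carries no sliding vector in $\bar{\mathcal B}$, and $\rho(0)=0$ if it carries one in $\mathcal B$.

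## 5. PWS Systems with Curved Switching Manifolds

On a curved manifold, an oblique jump can turn fast sliding into expansion. This shows that the factor $1/(1+M)$ above cannot be improved.

**Lemma 7.** If $n\ge3$ and some switching manifold is curved, then $\rho(M)\le C/M$ for all large $M$.

*Proof.* Let $\Sigma=\Sigma_{1,2}$ be curved, with normal $\nu$ and jump size $a$. Since $\dim\Sigma\ge2$, there is a smooth embedded loop $\zeta:\mathbb R/\mathbb Z\to\Sigma\cap\mathcal B$ along which $\nu$ is not constant. Choose a smooth tangent field $b$ on $\Sigma$, compactly supported in $\Sigma\cap\mathcal B$, with $b(\zeta)=(\nu\circ\zeta)'$. Then $E=\int_0^1|b(\zeta)|^2>0$.

Extend $ab$ to a $C^1$ field $\hat g$ supported in $\mathcal B$. Set $g_2=s\hat g$ with $0<s\le1$, and leave the other modes unchanged. On $\Sigma$, the jump becomes $-a(\nu-sb)$. With $m=\frac12(\tilde f_1+\tilde f_2)$, the sliding field is
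$$X=m+w-\beta\,(\nu-sb),\qquad\beta=\nu\cdot(m+w),$$
as long as $|\beta|\le a/2$.

Let $x_*(t)=\zeta(\omega t)$ and $w=\dot x_*-m(x_*)$. For large $M$, the choice $\omega=M/C$ ensures $|w|\le M$. Since $\beta=0$ along $x_*$, this curve is a periodic solution in the interior of the sliding region. Along it, with an orthonormal tangent frame $(e_k)$,
$$\operatorname{div}_\Sigma X=\sum_ke_k\cdot Dm\,e_k+s\,\partial_b\beta.$$
The shape operator $D\nu$ is symmetric, so
$$\partial_b\beta=(D\nu\,b)\cdot\dot x_*+\nu\cdot Dm\,b=\omega|b|^2+\nu\cdot Dm\,b.$$
The average of $\operatorname{div}_\Sigma X$ over one period is thus at least $s\omega E-C$. This is positive for some $s\le C/M$.

By Liouville's formula, the derivative of the period map at $x_*(0)$ then has determinant greater than one, and its powers are unbounded. For any fixed number of periods, all sufficiently close solutions on $\Sigma$ keep sliding. Hence, (2) would bound all these powers by $\alpha$, and the system is not $M$-contracting. $\square$

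The main result follows by combining the preceding bounds.

**Theorem 3.** Let $n\ge3$, and let Assumptions 1 and 2 hold. The margin in Definition 3 satisfies:

1. If some face is crowded, then $M_*<\infty$, $\rho(M)>0$ for $0\le M<M_*$, and $\rho(M)=0$ for $M>M_*$.
2. If no face is crowded and all switching manifolds are flat, then $C^{-1}\le\rho(M)\le C$ for all $M\ge0$.
3. If no face is crowded and some switching manifold is curved, then
$$\frac{C^{-1}}{1+M}\le\rho(M)\le\frac{C}{1+M}\qquad\text{for all }M\ge0.$$

For $n\le2$, statement 2 and the lower bound in statement 3 remain valid.

*Proof.* The function $\rho$ is nonincreasing. Moreover, $\rho(0)<\infty$, since some perturbation makes a mode vanish on a small ball inside its region. The claims now follow from Theorem 2 and Lemma 7. $\square$

**Remark 2.** The requirement of nonvanishing jumps cannot be dropped. If $f_i(x_0)=f_j(x_0)$ at $x_0\in\Sigma_{i,j}\cap\mathcal B$, an arbitrarily small perturbation together with the input $-f_i(x_0)$ turns $x_0$ into an escaping point.

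If the switching manifolds turn through all directions, the quadratic test is even necessary for contraction uniformly in the input. The proof uses the Blaschke–Kakutani theorem (Kakutani, 1939; James, 1947): a norm on $\mathbb R^n$, $n\ge3$, comes from an inner product if every hyperplane through the origin is the range of a projection of norm one.

**Theorem 4.** Let $n\ge3$, and let (1) satisfy Assumption 1 only. Suppose that the tangent hyperplanes of the switching manifolds at points with nonzero jump are dense among all hyperplanes through the origin. Then, for $c>0$, the estimate (2) holds with $c'=c$ and one $\alpha$ for inputs of all amplitudes if and only if (3) holds for some $Q\succ0$.

The density hypothesis holds, for instance, if one switching manifold is compact and its jump never vanishes.

*Proof.* Sufficiency is Lemma 1. For necessity, let $W(z)$ be the supremum of $e^{ct}|x_a(t)-x_b(t)|$ over all $t\ge0$, all inputs, and all pairs of solutions with $x_a(0)-x_b(0)=z$. Then $W$ is even, and $|z|\le W(z)\le\alpha|z|$. Inserting a third solution, which cannot blow up earlier by (2), shows that $W$ is subadditive and hence Lipschitz. Furthermore,
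$$W(x_a(t)-x_b(t))\le e^{-ct}\,W(x_a(0)-x_b(0)).\tag{13}$$
To see this, take any pair $y_a,y_b$ with initial difference $x_a(t)-x_b(t)$. After time $t$, apply the constant input $(y_a(0)-x_a(t))/\tau$ for a time $\tau$. It moves $x_a,x_b$ to within $O(\tau)$ of $y_a(0),y_b(0)$. Continue with the input of $y_a,y_b$. The errors remain $O(\tau)$ by (2), and $\tau\to0$ gives (13).

The function $N(z)=\limsup_{s\to0^+}W(sz)/s$ is a norm. For $x\in\bar{\mathcal S}_i$, the input $-f_i(x)$ makes $x$ a constant solution. Apply (13) to this solution and the one starting at $x+sz$.

For $x\in\mathcal S_i$, the limit $s\to0$ gives
$$N(e^{tDf_i(x)}z)\le e^{-ct}N(z).\tag{14}$$

For $x\in\Sigma_{i,j}$, let $u=f_j(x)-f_i(x)\ne0$, $\nu=\nu_{i,j}(x)$, and $\nu\cdot z>0$. As long as $\nu\cdot(z+tu)>0$, the second solution equals $x+s(z+tu)+o(s)$ at time $st$. Hence $N(z+tu)\le N(z)$. This cannot hold for all $t\ge0$, so $\nu\cdot u<0$. By continuity and symmetry, the projection onto $\nu^\perp$ along $u$ has norm one.

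By density and compactness, every hyperplane is the range of a projection of norm one. Thus, $N(z)=|Qz|$ for some $Q\succ0$, and (14) gives the first condition in (3). Projections of norm one are orthogonal for this inner product. Therefore, $Q^2u$ is a negative multiple of $\nu$, which gives the second condition. $\square$

## 6. Examples

In Examples 1 and 2, the value $s=0$ gives the nominal system. The terms containing $s$ may be cut off outside a large ball without affecting the conclusions.

### 6.1 Example 1

Consider two crossing planes in $\mathbb R^3$ and, for $b\ge0$,
$$\dot x=-x+\big(b-\operatorname{sgn}x_1,\ -\operatorname{sgn}x_2,\ s\operatorname{sgn}x_1\operatorname{sgn}x_2\big)^T+w.$$
The $x_3$-axis is crowded, and $M_*=\max\{b-1,0\}$. For $b=0$, $w=0$ and any $s\ne0$, all points $(0,0,x_3)$ with $|x_3|\le|s|$ are Filippov equilibria, so contraction is lost.

### 6.2 Example 2

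Let the unit cylinder around the $x_3$-axis separate the inner mode $f_1=-x$ from the outer mode
$$f_2=-x-(x_1,x_2,0)^T+s(-x_2,x_1,0)^T.$$
Both Jacobians have $\mu\le-1$ for every $s$. With the polar angle $\varphi$ and the radial and angular unit vectors $\nu$ and $e_\varphi$, sliding obeys
$$\dot\varphi=w\cdot e_\varphi+s(w\cdot\nu-1)\qquad\text{for }1\le w\cdot\nu\le2.$$
For $M>\frac32$, let $m=\sqrt{M^2-9/4}$ and $\varphi_*(t)=(m+\frac s2)t$. The input $w=\frac32\nu(\varphi_*)+m\,e_\varphi(\varphi_*)$ has amplitude $M$ and produces the solution $\varphi_*$. The linearization along it has the exponent $sm-\frac32$. Contraction therefore fails for $s>3/(2m)$, in agreement with statement 3 of Theorem 3.

### 6.3 Example 3

Let $\dot x=-x-e_i+w$ wherever $x_i$ is the largest coordinate of $x\in\mathbb R^n$. A face on which $k$ coordinates share the maximum has codimension $k-1$ and borders $k$ regions. All faces are thus simple, and all switching manifolds are flat. The margin is bounded below independently of $M$, although sliding occurs on intersections of every codimension up to $n-1$.

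The same lower bound applies to both planar examples of Liu et al. (2025). Their switching manifolds are flat, and their jump sizes are $2$ and $5$ in the first example, and $2+2|x_2|$ and $0.2+|x_1|$ in the second.

## 7. Conclusion

In this paper, the robustness of contraction is classified for PWS systems in dimension $n\ge3$ which satisfy Assumptions 1 and 2. Which of the three cases occurs depends only on the partition. Sliding on crowded faces leaves no margin, curvature makes the margin inversely proportional to the input amplitude, and flat partitions without crowded faces are robust uniformly in the input. The exact order of the margin for curved switching lines in the plane is not determined here. Neither is the case $M=M_*$ when the infimum defining $M_*$ is not attained. Perturbations of the switching manifolds themselves are a further subject for future work.
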